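# Directional convergence and margin maximization in feedback alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback alignment trains a network by sending errors backward through fixed random weights in place of the forward weights. It is not a descent method, and for nonlinear networks it has not been known which classifier it selects. We answer this question for two-layer ReLU networks trained in continuous time with the logistic or exponential loss. For any width, data, initialization and nonzero feedback weights, if the risk becomes arbitrarily small, then both layers converge *in direction*, and the limit is a KKT point of a margin maximization problem. The penalty in this problem is a feedback-weighted $\ell_{4/3}$ norm of the neurons, where backpropagation has the $\ell_1$ norm. Neurons with a common activation pattern *align* exactly with their feedback weights, and only finitely many limits are possible. For leaky ReLU networks on linearly separable data, the hypothesis on the risk always holds. The proof extends the Kurdyka-Łojasiewicz method of Ji and Telgarsky to dynamics that become a gradient flow only asymptotically, and only in a degenerate metric.

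## 1 Introduction

Backpropagation requires each neuron to know its outgoing weights, which is a classical objection to it as a model of the brain. Lillicrap et al. (2016) discovered that networks still learn when these weights are replaced in the backward pass by fixed random ones, and that the forward weights then turn toward the random ones. This rule, *feedback alignment*, is now a standard model of biologically plausible learning.

Its theory is far behind that of backpropagation. Gradient flow on a homogeneous classifier, once it fits the data, converges in direction to a stationary point of the margin (Lyu and Li, 2020; Ji and Telgarsky, 2020). Much of what is known about the generalization and robustness of trained networks starts from this fact. To our knowledge, feedback alignment has no counterpart for nonlinear networks. It was not known whether the classifier settles, what it optimizes, or whether it agrees with the one found by backpropagation.

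We resolve these questions for two-layer binary classifiers, with two results:

1. **Directional convergence:** the two layers grow at different rates, but each converges in direction, and hence so do the predictions.
2. **Alignment:** the limiting forward weights are tied to the feedback by explicit equations, which amount to stationarity for an $\ell_{4/3}$ margin problem.

### 1.1 First result: directional convergence

Consider a ReLU network with hidden weights $w_j$, output weights $a_j$, and feedback weights $b_j\neq0$. We show the following (cf. Proposition 2.3 and Theorem 3.1).

> *Either the risk stays bounded away from zero, or $a(t)/(\ln t)^{2/3}$ and $w(t)/(\ln t)^{1/3}$ converge to nonzero limits.*

In the second case the risk is $\Theta\big(1/(t(\ln t)^{2/3})\big)$, compared with $\Theta(1/(t\ln t))$ for backpropagation (Lyu and Li, 2020). The result also covers leaky ReLU units, maxout units, and convolutional filters with pooling. The first case is impossible for leaky ReLU networks on linearly separable data, whatever the width and initialization.

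### 1.2 Second result: alignment and margin maximization

Represent each neuron by $v_j:=|a_j|w_j$. Backpropagation is biased toward small $\sum_j\|v_j\|$. For feedback alignment we obtain a different bias (cf. Theorem 4.1 and Corollary 4.2).

> *The limit is a KKT point for minimizing $\sum_j|b_j|^{-2/3}\|v_j\|^{4/3}$ subject to unit margins.*

This penalty is strictly convex. It therefore determines how weight is shared among duplicate neurons, which the $\ell_1$ penalty leaves free. The sharing it selects makes their output weights proportional to their feedback weights. Alignment of the whole vector $a$ with $b$ can nevertheless be imperfect, and the limiting predictor can be one that backpropagation never selects (Example 4.4).

### 1.3 Further related work

Our method comes from Ji and Telgarsky (2020). They bound the length of the normalized trajectory by the increase of the smoothed margin of Lyu and Li (2020), using Kurdyka-Łojasiewicz (KL) inequalities valid at infinity. Here the update is not a gradient of the risk, so both the monotone quantity and the inequality must be replaced.

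**Feedback alignment.** The closest work is by Robertson and Koyejo (2024). They found the conservation law used below, and derived alignment and convergence of the loss for two-layer leaky ReLU networks under conditions on the initialization and data. Song et al. (2021) proved convergence of the squared loss for very wide two-layer networks, in a regime where alignment needs regularization. Other rigorous analyses chiefly concern linear networks (Lillicrap et al., 2016; Baldi et al., 2018; Girotti et al., 2021). Refinetti et al. (2021) observed in a teacher-student model that the feedback breaks ties between equivalent solutions, and Proposition 4.3 proves a statement of this kind. We know of no earlier theorem identifying the limiting nonlinear classifier.

**Directional convergence.** Cai et al. (2025) treat gradient methods on nearly homogeneous networks. From them we take the idea of a corrected margin with a norm-dependent threshold on the risk. Do et al. (2026) prove directional convergence for the gradient flow of any $C^1$ definable function. Both results concern true gradients. Moreover, the direction of the full parameter vector would not determine our classifier, since the hidden layer is of lower order. Absorbing a decaying error into a Lyapunov function is a device from the study of asymptotically autonomous systems (Huang and Takáč, 2001; Chill and Jendoubi, 2003).

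## 2 Preliminaries and assumptions

This section sets up the model and states Assumptions 2.1 and 2.2. Unmarked norms are Euclidean, and $(z)_+:=\max\{z,0\}$. Constants $c,C>0$ may change between lines and never depend on time.

**Clarke subdifferentials and semialgebraic functions.** Let $f$ be Lipschitz and semialgebraic, with Clarke subdifferential $\partial f$. An *arc* is a locally absolutely continuous curve. We use three known facts (Davis et al., 2020, Theorem 5.8; Ji and Telgarsky, 2020, Appendices B and C).

- The map $\partial f$ has nonempty compact convex values and a closed semialgebraic graph.
- *Chain rule:* along any arc $w$, at a.e. time, $(f\circ w)'=\langle g,w'\rangle$ for every $g\in\partial f(w)$.
- *Euler's identity:* if $f$ is positively 1-homogeneous, then $\langle g,w\rangle=f(w)$ for every $g\in\partial f(w)$. In this case also $\partial f(cw)=\partial f(w)$ for $c>0$.

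We also use that a semialgebraic family of nonempty sets has a semialgebraic selection, and that a semialgebraic $h:(0,1)\to\mathbb R$ is a convergent Puiseux series near $0$ (Bochnak et al., 1998). Thus near $0$, a positive $h$ satisfies $h(x)\ge x^K$ for some $K>0$, and a bounded $h$ satisfies $|h'(x)|\le Cx^{-\theta}$ for some $\theta<1$.

**The network model.** Given examples $(x_i,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$, define
$$\Phi(x;a,w):=\sum_{j=1}^m a_j\varphi(x;w_j),\qquad p_i:=y_i\Phi(x_i;a,w),\qquad \mathcal L:=\sum_{i=1}^n\ell(p_i),$$
where $\ell(z)$ is $e^{-z}$ or $\ln(1+e^{-z})$. Write $\varphi_i:=\varphi(x_i;\cdot)$.

**Assumption 2.1.** Each $\varphi(x;\cdot)$ is continuous and positively 1-homogeneous on $\mathbb R^d$. Each $\varphi_i$ is semialgebraic and 1-Lipschitz.

The main example is $\varphi(x;w)=\sigma(\langle x,w\rangle)$, with $\sigma(z)=\max\{z,\epsilon z\}$, leak $\epsilon\in[0,1]$, and $\|x_i\|\le1$. Hidden biases are obtained by appending a constant to $x$.

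We call the units *piecewise linear* if all $\varphi_i$ are linear on each relatively open face $F$ of some finite arrangement of hyperplanes through the origin. For the ReLU, the faces are the activation patterns. On $F$, write $\varphi_i=\langle g_{i,F},\cdot\rangle$ with $g_{i,F}\in\operatorname{span}F$. Any chamber whose closure meets $F$ has all of $F$ in its closure. Hence, with $\Pi_F$ the orthogonal projection onto $\operatorname{span}F$,
$$\Pi_F\,g=g_{i,F}\qquad\text{for all }w\in F,\ g\in\partial\varphi_i(w).\tag{1}$$

**Feedback alignment.** Fix nonzero $b_1,\dots,b_m$. We study arcs that satisfy, for a.e. $t$,
$$\frac{da_j}{dt}=-\sum_i\ell'(p_i)y_i\varphi_i(w_j),\qquad \frac{dw_j}{dt}\in-b_j\sum_i\ell'(p_i)y_i\,\partial\varphi_i(w_j).\tag{2}$$
Backpropagation has $a_j$ in place of $b_j$. Solutions exist and can be continued while bounded (Aubin and Cellina, 1984). We fix any maximal solution; uniqueness is not needed. The initial mismatch with the feedback is measured by
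$$\kappa_j:=2a_j(0)b_j-\|w_j(0)\|^2,\qquad \Delta:=\sum_j(-\kappa_j)_+ .$$

**Assumption 2.2.** At some time, $\mathcal L<\ell\big(2\sqrt\Delta\,\|a\|\big)$.

When $\Delta=0$, this is the condition $\mathcal L<\ell(0)$ familiar from gradient flow. In general the threshold must depend on the initialization. Take one ReLU, one example $x=y=1$, feedback $b=-1$, and $a(0)=w(0)=A>0$. Then $w$ decreases to zero, and the risk rises from $\ell(A^2)$ to $\ell(0)$.

**Proposition 2.3.** Under Assumption 2.1, each of the following implies Assumption 2.2.

1. The units are piecewise linear and $\inf_t\mathcal L=0$.
2. The units are leaky ReLUs with $\epsilon>0$, and the data are linearly separable through the origin.
3. $\Delta=0$, some unit vector $a^*$ satisfies $\min_i p_i(a^*,w(0))\ge\gamma_0>0$, and the initial risk is below $\ell\big(-\gamma_0^3/(2\|b\|)\big)$.

For ReLUs on nonzero, pairwise nonparallel inputs with arbitrary labels, condition 3 holds with probability tending to one as $m\to\infty$ under the following initialization. The $w_j(0)$ are uniform on the unit sphere, the $b_j$ are uniform signs, all are independent, and $a(0)=b/2$.

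**The smoothed margin.** As in the gradient flow analysis, put
$$\alpha:=\ell^{-1}(\mathcal L),\qquad q_i:=\frac{\ell'(p_i)}{\ell'(\alpha)},\qquad\beta:=\sum_iq_ip_i .$$
Let $\rho:=\|a\|$. A dot denotes differentiation in the clock $\tau$ given by $d\tau=-\ell'(\alpha)\,dt$.

**Lemma 2.4.** Under Assumption 2.1, $q\in[0,1]^n$ and $1\le\|q\|_1\le1+\mathcal L$. For a.e. $\tau$ there are $u_j\in\sum_iq_iy_i\partial\varphi_i(w_j)$ with
$$\dot w_j=b_ju_j,\qquad\dot a_j=\langle u_j,w_j\rangle,\qquad\langle a,\dot a\rangle=\beta,\qquad\dot\alpha=\sum_j\big(\dot a_j^2+a_jb_j\|u_j\|^2\big).\tag{3}$$
At all times,
$$2a_jb_j=\|w_j\|^2+\kappa_j.\tag{4}$$
The clock $\tau$ ranges over $[0,\infty)$, with $\|w\|=O(\tau)$ and $\rho=O(\tau^2)$. If $\alpha>0$, then $\|u_j\|\le\|q\|_1\le2$ and
$$\alpha\le\min_ip_i\le\beta\le\alpha+2\ln n+1.\tag{5}$$

Equation (4) is the conservation law of Robertson and Koyejo (2024). Substituting it into (3) and applying Cauchy-Schwarz gives
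$$\dot\alpha=\sum_j\Big(\langle u_j,w_j\rangle^2+\tfrac12\|w_j\|^2\|u_j\|^2+\tfrac12\kappa_j\|u_j\|^2\Big)\ \ge\ \tfrac32\|\dot a\|^2-\tfrac\Delta2\|q\|_1^2.\tag{6}$$
The factor $3/2$ is the source of the exponents in our results. Appendix A proves Lemma 2.4 and Proposition 2.3.

## 3 Directional convergence

By (4), the output weights grow like the squares of the hidden weights, so the layers need different normalizations.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, the solution exists for all $t\ge0$, and $\mathcal L=\Theta\big(1/(t(\ln t)^{2/3})\big)$. After the time in Assumption 2.2, the curve $a/\|a\|$ has finite length. The limits
$$\bar a:=\lim_{t\to\infty}\frac{a(t)}{(\ln t)^{2/3}},\qquad\bar w:=\lim_{t\to\infty}\frac{w(t)}{(\ln t)^{1/3}}$$
exist and are nonzero.

These conclusions imply $\alpha/\|a\|\to\infty$, so Assumption 2.2 is also necessary for them. Homogeneity and continuity transfer the theorem to predictions, including those outside the training set.

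**Corollary 3.2.** Under Assumptions 2.1 and 2.2, $\Phi(x;a(t),w(t))/\ln t\to\Phi(x;\bar a,\bar w)$ for every $x$.

### 3.1 A proof sketch of Theorem 3.1

The argument has three steps, and Appendix B supplies all proofs. The first step finds a monotone quantity. Let $\tilde\alpha:=\alpha/\rho^{3/2}$. The error term in (6) may cause $\tilde\alpha$ to decrease, but a lower-order correction removes this effect.

**Lemma 3.3.** After the time in Assumption 2.2, $\alpha>0$, $\dot\rho>0$, and $\tilde\alpha^2-4\Delta/\rho$ is nondecreasing. Moreover $\rho\to\infty$, and $\tilde\alpha$ tends to some $\gamma\in(0,\infty)$.

The second step compares the increase of $\tilde\alpha$ with the motion of $\tilde w:=w/\sqrt\rho$ in the clock $s:=\ln\rho$. Eliminating $a$ through (4) and dropping $\kappa$ turns $p_i$ and $\|a\|^2$ into
$$P_i(w):=y_i\sum_j\frac{\|w_j\|^2}{2b_j}\varphi_i(w_j),\qquad N(w):=\sum_j\frac{\|w_j\|^4}{4b_j^2}.$$
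Call $(w,q,u,z)$ a *state* if
$$N(w)\le2,\qquad q\in[0,1]^n,\qquad u_j\in\sum_iq_iy_i\partial\varphi_i(w_j),\qquad z\in[\gamma/2,2\gamma].$$
The states form a compact semialgebraic set. On it define the *residual* $r$, the *slope* $E$, and the *violation* $V$ by
$$r_j:=\frac{b_ju_j}{z}-\frac{w_j}2,\qquad E:=\Big(\sum_j\|w_j\|^2\|r_j\|^2\Big)^{1/2},$$
$$V:=|N(w)-1|+\big|\|q\|_1-1\big|+\Big|\sum_iq_iP_i(w)-z\Big|+\max_i\,(z-P_i(w))_+ .$$
Thus $V=0$ means that $w$ is normalized, that $z=\min_iP_i(w)$, and that $q$ is a probability distribution on the minimizing indices.

**Lemma 3.4.** For a.e. large $s$, the tuple $(\tilde w,q,u,\beta/\rho^{3/2})$ is a state, and
$$V=O(e^{-s}),\qquad\frac{d\tilde w}{ds}=r,\qquad\frac{d\tilde\alpha}{ds}\ge cE^2-Ce^{-s}.$$

This makes $E^2$ integrable, whereas finite length needs $E$ itself to be integrable. The third step is a KL inequality that closes this gap. The trajectory need never satisfy $V=0$, so the inequality must tolerate violations.

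**Lemma 3.5.** There are $\theta\in(1/2,1)$ and $\nu,\eta,C>0$ such that every state with $|z-\gamma|<\nu$ satisfies
$$|z-\gamma|^\theta\le CE+V^\eta .$$

For small $\delta>0$, both error terms are absorbed by $H:=\gamma-\tilde\alpha+e^{-2\delta s}$. This yields $E\le-C\,dH^{1-\theta}/ds$, and integration proves convergence.

## 4 Alignment between the forward and feedback weights

We next identify the limit in Theorem 3.1.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, $\min_ip_i(\bar a,\bar w)=1$. There are $\lambda_i\ge0$, vanishing whenever $p_i(\bar a,\bar w)>1$, such that for every $j$,
$$\bar w_j\in b_j\sum_i\lambda_iy_i\,\partial\varphi_i(\bar w_j),\qquad\bar a_j=\frac{\|\bar w_j\|^2}{2b_j}.\tag{7}$$
In particular, every nonzero $\bar a_j$ has the sign of $b_j$, and the angle between $a(t)$ and $b$ converges to a value below $\pi/2$.

The results of this section are proved in Appendix C.

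### 4.1 A proof sketch of Theorem 4.1

The inclusion in (7) says that the residual vanishes at the limit. Subgradients may keep jumping near a kink, so we average the residual over unit intervals of $s$. These averages are increments of the convergent curve $\tilde w$, and so tend to zero. Convexity of the Clarke subdifferential then gives the inclusion.

### 4.2 Main alignment consequence: the $\ell_{4/3}$ margin

Consider the problem
$$\min_v\ R(v):=\sum_j|b_j|^{-2/3}\|v_j\|^{4/3}\qquad\text{s.t.}\qquad y_i\sum_j\operatorname{sgn}(b_j)\varphi_i(v_j)\ge1\quad\text{for all }i.\tag{8}$$
A feasible $v$ is a *KKT point* if there is $\mu\ge0$, supported on the tight constraints, with $\nabla_jR(v)\in\operatorname{sgn}(b_j)\sum_i\mu_iy_i\partial\varphi_i(v_j)$ for all $j$.

**Corollary 4.2.** Under Assumptions 2.1 and 2.2, the vectors $\bar v_j:=|\bar a_j|\bar w_j$ form a KKT point of (8), and $\Phi(x;\bar a,\bar w)=\sum_j\operatorname{sgn}(b_j)\varphi(x;\bar v_j)$.

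For piecewise linear units, strict convexity of $R$ gives more.

**Proposition 4.3.** Suppose in addition that the units are piecewise linear, and let $F_j$ be the face containing $\bar w_j$.

1. **(Exact alignment.)** If $F_j=F_k$, then $\bar w_j/b_j=\bar w_k/b_k$ and $\bar a_j/b_j=\bar a_k/b_k$.
2. **(Optimality.)** $\bar v$ is the unique solution of (8) restricted to $v_j\in\overline{F_j}$.
3. **(Finiteness.)** For fixed data and feedback, only finitely many limits $(\bar a,\bar w)$ occur over all initializations.

Linear units have a single face. In that case $\bar a$ is parallel to $b$, and (7) gives the optimality conditions of the hard-margin SVM. The next example shows that nonlinear units behave differently.

**Example 4.4.** Take leaky ReLUs with $\epsilon=1/2$, the two scalar examples $(x,y)=(1,1)$ and $(-1,-1)$, and $b=(4,-1)$. From every initialization, the limiting margins are $(5/4,1)$, and the cosine between $a$ and $b$ tends to $5/\sqrt{34}$. At any width, the KKT points of the backpropagation problem, which minimizes $\|a\|^2+\|w\|^2$ subject to $p_i\ge1$, have margins $(1,1)$, $(2,1)$ or $(1,2)$.

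## 5 Concluding remarks and open problems

Whenever feedback alignment drives the risk of a two-layer ReLU classifier to zero, it converges in direction to a stationary point of an explicit margin problem. That problem depends on the feedback and differs from the one for backpropagation.

Our results concern one hidden layer, one output, and continuous time. With more layers or outputs, the conservation law fixes only one component of each neuron's outgoing weights, and we do not know whether a margin problem describes the limit. For the plain ReLU, our guarantee that the data are eventually fit couples $a(0)$ to $b$. It remains open whether wide networks always succeed when the two are independent. Finally, (8) offers a starting point for comparing the generalization of the two learning rules.

## A Omitted proofs from Section 2

**Proof of Lemma 2.4.** The function $h(z):=-\ell'(\ell^{-1}(z))$ equals $z$ or $1-e^{-z}$. It is increasing and subadditive, and $z/(1+z)\le h(z)\le z$. Since $q_i=h(\ell(p_i))/h(\mathcal L)$, the bounds on $q$ follow. The Lipschitz condition gives $\|u_j\|\le\|q\|_1$.

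In the clock $\tau$, (2) reads $\dot w_j=b_ju_j$ and $\dot a_j=\sum_iq_iy_i\varphi_i(w_j)$. The latter gives $\langle a,\dot a\rangle=\beta$, and by Euler's identity $\dot a_j=\langle u_j,w_j\rangle$. The chain rule gives
$$\dot\alpha=\sum_iq_i\dot p_i=\sum_j\big(\dot a_j^2+a_j\langle u_j,\dot w_j\rangle\big),$$
which completes (3). Integrating $\langle w_j,\dot w_j\rangle=b_j\dot a_j$ gives (4).

The growth bounds follow from $\|\dot w_j\|\le n|b_j|$ and (4). If $\tau$ were bounded, the parameters would be bounded too. The solution would then exist for all $t$ with $-\ell'(\alpha)$ bounded away from zero, which forces $\tau\to\infty$, a contradiction.

Finally let $\alpha>0$, so that $\mathcal L<\ell(0)\le1$ and $\|q\|_1\le2$. From $\ell(p_i)\le\mathcal L$ we get $p_i\ge\alpha>0$, and then $\|q\|_1\ge1$ gives $\beta\ge\min_ip_i$. The bound $\beta\le\alpha+2\ln n+1$ holds for every vector $p$ with $\sum_i\ell(p_i)<\ell(0)$ (Ji and Telgarsky, 2020, Appendix C). ∎

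**Proof of Proposition 2.3.** Assumption 2.2 asks that $\alpha>2\sqrt\Delta\,\rho$ at some time. Since $\rho=O(\tau^2)$, in parts 1 and 2 it suffices to prove $\alpha=\Omega(\tau^3)$.

*Part 1.* Call a set $J$ of units, together with faces $(F_j)_{j\in J}$, *separating* if there are $a_j\in\mathbb R$ and $w_j\in F_j$ such that $y_i\sum_{j\in J}a_j\langle g_{i,F_j},w_j\rangle>0$ for all $i$. Averaging these inequalities with a probability vector $q$ shows that the vectors $\sum_iq_iy_ig_{i,F_j}$, $j\in J$, cannot all vanish. The simplex is compact, and there are finitely many choices of $J$ and of faces. So there is $c_0>0$ such that every separating choice satisfies
$$\sum_{j\in J}\Big\|\sum_iq_iy_ig_{i,F_j}\Big\|^2\ge c_0\qquad\text{whenever }q\ge0,\ \|q\|_1\ge1.\tag{9}$$

At a time with $\alpha>0$, let $J:=\{j:a_jb_j\ge\delta\alpha^{2/3}\}$. By (4), for $j\notin J$ both $|a_j|$ and $\|w_j\|^2$ are at most $C(1+\delta\alpha^{2/3})$. These units together contribute at most $C_1(1+\delta^{3/2}\alpha)$ to any $p_i$, where $C_1$ does not depend on $\delta$. Fix $\delta>0$ with $C_1\delta^{3/2}\le1/2$.

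If $\alpha>2C_1$, then $p_i\ge\alpha$ shows that $J$ with its current faces is separating. By (1) and (9), $\sum_{j\in J}\|u_j\|^2\ge c_0$. For the other units we use $a_jb_j\ge\kappa_j/2$ and $\|u_j\|\le2$. Then (3) gives
$$\dot\alpha\ge c_0\delta\alpha^{2/3}-2\Delta .$$
Hence $\dot\alpha\ge c\alpha^{2/3}$ whenever $\alpha$ exceeds a fixed threshold. Since $\inf_t\mathcal L=0$, this threshold is eventually exceeded, and $\alpha=\Omega(\tau^3)$ follows.

*Part 2.* Let $w^*$ be a unit vector with $y_i\langle x_i,w^*\rangle\ge\gamma_0>0$ for all $i$. All slopes of $\sigma$ are at least $\epsilon$, so $\|u_j\|\ge\langle u_j,w^*\rangle\ge\epsilon\gamma_0$. Integrating $\dot w_j=b_ju_j$ against $w^*$ gives $\|w_j\|=\Omega(\tau)$. By (4), $a_jb_j=\Omega(\tau^2)$ for every $j$. Then (3) gives $\dot\alpha=\Omega(\tau^2)$.

*Part 3.* Let $Q(\tau):=\int_0^\tau\|q\|_1$, so that $\dot Q\ge1$ and $\|w-w(0)\|\le\|b\|Q$. By the Lipschitz condition and Cauchy-Schwarz,
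$$\langle\dot a,a^*\rangle=\sum_iq_i\,p_i(a^*,w)\ge\dot Q\,(\gamma_0-\|b\|Q).$$
Since $\Delta=0$, (6) gives $\dot\alpha\ge\frac32\dot Q(\gamma_0-\|b\|Q)^2$ until $Q=\gamma_0/\|b\|$. By then $\alpha$ has increased by at least $\gamma_0^3/(2\|b\|)$, and is therefore positive.

*Random initialization.* The functions $\varphi_i$ have their kinks on distinct hyperplanes, so they are linearly independent. Let $M_{ij}:=\varphi_i(w_j(0))$. By the law of large numbers, $MM^\top/m$ tends to a positive definite matrix. Choosing $a^*\propto M^\top(MM^\top)^{-1}y$ gives $\gamma_0=\Omega(\sqrt m)$, and thus $\gamma_0^3/\|b\|=\Omega(m)$.

Each initial $p_i$ is a sum of $m$ independent, bounded, centered terms, so it is $O(\sqrt m)$ in probability. For both losses $\alpha\ge-n(1+\max_i|p_i|)$. Condition 3 therefore holds with probability tending to one. ∎

## B Omitted proofs from Section 3

**Proof of Lemma 3.3.** Let $\Gamma:=\alpha^2/\rho^3-4\Delta/\rho$. At the time in Assumption 2.2, $\alpha$ is positive, hence $\rho$ and $\Gamma$ take positive values $\rho_0$ and $\Gamma_0$.

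While $\alpha>0$, we have $\rho\dot\rho=\beta\ge\alpha>0$, and (6) gives $\dot\alpha\ge\frac32\dot\rho^2-2\Delta$. Consequently
$$\rho^3\dot\Gamma=2\alpha\dot\alpha-\frac{3\alpha^2\dot\rho}{\rho}+4\Delta\rho\dot\rho\ \ge\ \Big(\frac{3\alpha\dot\rho}{\rho}+4\Delta\Big)(\beta-\alpha)\ \ge\ 0 .$$
Thus $\alpha^2\ge\Gamma_0\rho^3\ge\Gamma_0\rho_0^3$, so $\alpha$ never returns to zero. Also $\dot\rho\ge\alpha/\rho\ge\sqrt{\Gamma_0\rho}$, so $\rho\to\infty$.

By (4), $\|w_j\|^2=O(\rho)$, and hence $\alpha\le p_1\le\sum_j|a_j|\|w_j\|=O(\rho^{3/2})$. So $\Gamma$ is bounded and has a positive limit, which is also the limit of $\tilde\alpha^2$. ∎

The next two proofs use the positive semidefinite form
$$\langle f,g\rangle_w:=\sum_j\frac1{b_j^2}\Big(\langle f_j,w_j\rangle\langle g_j,w_j\rangle+\tfrac12\|w_j\|^2\langle f_j,g_j\rangle\Big).$$
This is the degenerate metric in which the dynamics are asymptotically a gradient flow. For a state, put $U:=(b_ju_j)_j$, so that $r=U/z-w/2$. Cauchy-Schwarz gives $cE\le\|r\|_w\le CE$. Direct expansion and Euler's identity give
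$$\|w\|_w^2=6N(w),\qquad\langle U,w\rangle_w=3\sum_iq_iP_i(w).\tag{10}$$
If $w$ moves along an arc, then at a.e. point the chain rule gives, for all admissible $q$ and $u$,
$$\sum_iq_i\,(P_i\circ w)'=\langle U,w'\rangle_w,\qquad(N\circ w)'=\tfrac23\langle w,w'\rangle_w.\tag{11}$$

**Proof of Lemma 3.4.** Let $z:=\beta/\rho^{3/2}$. By (5), $0\le z-\tilde\alpha=O(\rho^{-3/2})$, so $z\to\gamma$. By (4), $\tilde w$ is bounded and
$$\frac{a_j}\rho=\frac{\|\tilde w_j\|^2+\kappa_j/\rho}{2b_j}.\tag{12}$$
It follows that $N(\tilde w)=1+O(1/\rho)$ and $P_i(\tilde w)=p_i/\rho^{3/2}+O(1/\rho)$. Therefore
$$\sum_iq_iP_i(\tilde w)=z+O(1/\rho),\qquad P_i(\tilde w)\ge z-O(1/\rho).$$
Also $0\le\|q\|_1-1\le\mathcal L\le e^{-\alpha}=O(1/\rho)$, and $\partial\varphi_i(\tilde w_j)=\partial\varphi_i(w_j)$. So the tuple is eventually a state, with $V=O(1/\rho)=O(e^{-s})$.

Since $d\tau/ds=\rho^2/\beta=\sqrt\rho/z$, we have
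$$\frac{d\tilde w}{ds}=\frac Uz-\frac{\tilde w}2=r,\qquad\frac{d\tilde\alpha}{ds}=\frac{\dot\alpha}{z\rho}-\frac32\tilde\alpha .$$
The equality in (6) gives $\dot\alpha/\rho=\|U\|_{\tilde w}^2+O(1/\rho)$. Expanding $\|r\|_{\tilde w}^2$ with (10) gives $\|r\|_{\tilde w}^2=\|U\|_{\tilde w}^2/z^2-\frac32+O(1/\rho)$. Combining these,
$$\frac{d\tilde\alpha}{ds}=z\|r\|_{\tilde w}^2+\frac32(z-\tilde\alpha)+O(1/\rho)\ \ge\ cE^2-Ce^{-s}.\qquad∎$$

**Proof of Lemma 3.5.** The case $z=\gamma$ is trivial. We treat the two sides of $\gamma$ separately and then take the weaker constants. Call $z$ the *level* of a state.

*States with $V=0$.* We claim that, for some $\theta\in(1/2,1)$ and $c_1>0$, all such states with level near $\gamma$ satisfy
$$E\ge c_1|z-\gamma|^\theta.\tag{13}$$
Their levels form a semialgebraic subset of $\mathbb R$. On the given side of $\gamma$, this set either misses or contains an open interval with endpoint $\gamma$. In the first case there is nothing to prove.

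In the second case, select semialgebraically a minimizer of $E$ among the states of level $z$ with $V=0$; one exists by compactness. After shrinking the interval, this selection is $C^1$ in $z$. Its component $w(z)$ is bounded, so $\|w'(z)\|\le C|z-\gamma|^{-\theta}$ for some $\theta\in(1/2,1)$.

Each function $z\mapsto P_i(w(z))-z$ is nonnegative and vanishes wherever $q_i(z)>0$. At such points its derivative is zero whenever it exists. As $\|q(z)\|_1=1$ and $N(w(z))=1$, (11) gives $\langle U,w'\rangle_w=1$ and $\langle w,w'\rangle_w=0$ for a.e. $z$. Hence
$$1=z\langle r,w'\rangle_w\le CE\,\|w'\|\le CE\,|z-\gamma|^{-\theta}.$$
By continuity the resulting bound on $E$ holds for every $z$ in the interval. Minimality of the selection proves (13).

*General states.* Let $h(z)$ be the least value of $\min\{1,V\}$ over the states of level $z$ with $E\le\frac{c_1}2|z-\gamma|^\theta$, and let $h(z)=1$ if there are none. This set of states is compact, and by (13) it contains no zero of $V$. Thus $h$ is positive and semialgebraic, so $h(z)\ge|z-\gamma|^K$ near $\gamma$ for some $K>0$.

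Every state with level near $\gamma$ therefore satisfies either $E>\frac{c_1}2|z-\gamma|^\theta$ or $V\ge|z-\gamma|^K$. The lemma follows with $\eta=\theta/K$. ∎

**Proof of Theorem 3.1.** Along the trajectory, $z-\tilde\alpha=O(e^{-3s/2})$. Lemmas 3.4 and 3.5 thus give $\delta\in(0,1/2)$ such that, for a.e. large $s$,
$$|\gamma-\tilde\alpha|^\theta\le C(E+e^{-\delta s}).$$
Let $H:=\gamma-\tilde\alpha+e^{-2\delta s}$. Since $2\delta<1$, Lemma 3.4 gives, for a.e. large $s$,
$$-\frac{dH}{ds}\ge cE^2-Ce^{-s}+2\delta e^{-2\delta s}\ge c'(E+e^{-\delta s})^2$$
with $c'>0$. So $H$ eventually decreases strictly to its limit $0$, and is positive. Since $1/2<\theta<1$,
$$H^\theta\le|\gamma-\tilde\alpha|^\theta+e^{-2\theta\delta s}\le C(E+e^{-\delta s}).$$
Dividing the last two displays yields $E\le-C\,dH^{1-\theta}/ds$, and hence $\int^\infty E\,ds<\infty$.

The curve $(\|\tilde w_j\|\tilde w_j)_j$ has speed at most $2E$, so it has finite length and converges. The map $x\mapsto\|x\|x$ is a homeomorphism, so $\tilde w$ converges to some $\tilde w_\infty$, with $N(\tilde w_\infty)=1$. By (12), $a/\rho$ also has finite length and converges.

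It remains to return to the clock $t$. By (6), $\dot\alpha=O(\rho)$ and $\dot\alpha\ge\frac32\alpha^2/\rho^2-2\Delta$. Hence $\dot\alpha=\Theta(\rho)=\Theta(\alpha^{2/3})$, and
$$\frac{d\alpha}{dt}=\Theta\big(e^{-\alpha}\alpha^{2/3}\big).$$
Integrating gives $t=\Theta(e^\alpha\alpha^{-2/3})$. Thus $t\to\infty$, $\alpha\sim\ln t$, and $\mathcal L=\Theta(e^{-\alpha})$ has the stated order. Finally $\gamma\rho^{3/2}\sim\ln t$, so $\bar w=\gamma^{-1/3}\tilde w_\infty$ and $\bar a=\gamma^{-2/3}\lim a/\rho$. ∎

## C Omitted proofs from Section 4

**Proof of Theorem 4.1.** Dividing (4) by $(\ln t)^{2/3}$ gives the formula for $\bar a_j$. In particular $\langle\bar a,b\rangle=\|\bar w\|^2/2>0$. Dividing (5) by $\ln t$ gives $\min_ip_i(\bar a,\bar w)=1$. If $p_i(\bar a,\bar w)>1$, then $q_i\le2e^{\alpha-p_i}\to0$.

Consider the set
$$\mathcal K:=\Big\{(q,u):\ q\in[0,1]^n,\ u_j\in\sum_iq_iy_i\partial\varphi_i(\bar w_j)\text{ for all }j\Big\}.$$
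It is compact. It is also convex, because $c_1S+c_2S=(c_1+c_2)S$ for convex $S$ and $c_1,c_2\ge0$. The maps $\partial\varphi_i$ are bounded, have closed graphs, and are invariant under positive scaling. Since $\tilde w\to\gamma^{1/3}\bar w$, the distance from $(q,u)$ to $\mathcal K$ tends to zero outside a null set of times.

The averages of $(q,u)$ over $[s,s+1]$ therefore have a subsequential limit $(q^*,u^*)\in\mathcal K$. Lemma 3.4 gives
$$\int_s^{s+1}r=\tilde w(s+1)-\tilde w(s)\to0 .$$
As $z\to\gamma$, we conclude that $b_ju_j^*/\gamma=\gamma^{1/3}\bar w_j/2$. Thus (7) holds with $\lambda=2\gamma^{-4/3}q^*$, which has the required support. ∎

**Proof of Corollary 4.2.** By (7) and homogeneity, $\bar a_j\varphi(x;\bar w_j)=\operatorname{sgn}(b_j)\varphi(x;\bar v_j)$. This gives the formula for $\Phi$, and feasibility.

Substituting $\bar v_j=\|\bar w_j\|^2\bar w_j/(2|b_j|)$ into the gradient of the $C^1$ function $R$ gives
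$$\nabla_jR(\bar v)=c_*\frac{\bar w_j}{|b_j|},\qquad c_*:=\tfrac43\,2^{-1/3},$$
including when $\bar w_j=0$. Since $\partial\varphi_i(\bar v_j)=\partial\varphi_i(\bar w_j)$, (7) is the KKT condition with $\mu=c_*\lambda$. ∎

**Proof of Proposition 4.3.** Apply $\Pi_{F_j}$ to (7) and use (1) to get
$$\frac{\bar w_j}{b_j}=\sum_i\lambda_iy_ig_{i,F_j}.$$
The right side depends on $j$ only through $F_j$. Since $\bar a_j/b_j=\frac12\|\bar w_j/b_j\|^2$, part 1 follows.

Now let $v\ne\bar v$ be feasible with $v_j\in\overline{F_j}$, so that $\varphi_i(v_j)=\langle g_{i,F_j},v_j\rangle$. By strict convexity and the support condition on $\lambda$,
$$R(v)-R(\bar v)>\langle\nabla R(\bar v),v-\bar v\rangle=c_*\sum_i\lambda_i\Big(y_i\sum_j\operatorname{sgn}(b_j)\varphi_i(v_j)-1\Big)\ge0 .$$
This proves part 2. The faces thus determine $\bar v$, which determines $(\bar a,\bar w)$ through (7). There are finitely many choices of faces, so part 3 follows. ∎

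**Details of Example 4.4.** Proposition 2.3(2) shows that Theorem 4.1 applies from every initialization. Since $\bar w\ne0$, we have $\lambda\ne0$. By (7), each $\bar w_j$ then has the sign of $b_j$, so
$$\bar w_1=4(\lambda_1+\lambda_2/2),\qquad\bar w_2=-(\lambda_1/2+\lambda_2).$$
Put $S_+:=\bar a_1\bar w_1=(2\lambda_1+\lambda_2)^3$ and $S_-:=\bar a_2\bar w_2=\frac12(\lambda_1/2+\lambda_2)^3$. The margins are
$$(S_++S_-/2,\ \ S_+/2+S_-).$$
Since $S_+>S_-$, the first margin is larger. So $\lambda_1=0$, and setting the second margin to one gives $\lambda_2=1$. Hence the margins are $(5/4,1)$ and $\bar a=(1/2,-1/2)$, whose cosine with $b$ is $5/\sqrt{34}$.

At a KKT point of the backpropagation problem, with suitably scaled multipliers $\lambda\ge0$, each nonzero unit satisfies
$$|a_j|=|w_j|,\qquad w_j=a_j\big(\lambda_1\sigma'(w_j)+\lambda_2\sigma'(-w_j)\big).$$
So $a_j=w_j$. A positive unit requires $\lambda_1+\lambda_2/2=1$, and a negative unit requires $\lambda_1/2+\lambda_2=1$. If both kinds occur, then $\lambda_1=\lambda_2>0$ and the margins are $(1,1)$. If only one kind occurs, the margins are proportional to $(2,1)$ or $(1,2)$, and the smaller margin equals one. ∎
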